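# On the Probability That a Planar Random Geometric Graph Is Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact probabilities in the distribution of a random geometric graph (RGG) are hard to obtain beyond a few nodes. We consider $n$ uniform nodes in a planar convex domain, joined when their distance is at most $r_0$, where $r_0$ is smaller than the diameter of the largest inscribed disk. We determine the probability that the graph is complete up to a factor $1+o(1)$. In a disk of diameter $D>r_0$ it is asymptotic to
$$\frac n\pi\Big(1-\frac{r_0}{D}\Big)^2\Big(\frac{r_0}{D}\Big)^{2n-2}e^{\tau(\pi^2n)^{1/3}},$$
where $\tau\approx0.895$ is the positive number for which $-d^2/dx^2+(x^2+\tau)^2+6x$ has lowest eigenvalue zero. The proof starts from an exact formula, valid for every $n$, in terms of Reuleaux polygons. As an application, when the mean degree stays bounded away from zero and infinity, we find the asymptotic law of the clique number and identify the two values on which it concentrates. In that regime, the clique number exceeds the largest number of nodes in a disk of diameter $r_0$ by an amount that tends to infinity.

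## I. Introduction

Random geometric graphs describe networks whose links are decided by proximity [2]. Their entropy has recently been found to leading order in several cases [3], but little is known about the probabilities of individual graphs. Badiu and Coon [1] identified the obstacle, which is the dependence among the inter-node distances. They overcame it for three nodes in a disk by a conditioning argument of Crofton type, and suggested that conditioning should also work for more nodes. One quantity they evaluated is the probability that the graph is complete, that is, that all nodes can communicate in a single hop.

This probability is governed by the volume $V_n$ of the $n$-point configurations of diameter at most one. The same volume controls the number of $n$-cliques in a sparse RGG, and it is the complete-star integral in the virial expansion for hard disks [4]. The isodiametric inequality gives its exponential order. Limit theorems for the diameter of a sample [5] concern typical values and do not reach this large deviation. For the clique number, Penrose [6] and Müller [7] proved concentration on two consecutive integers, the latter for every mean degree $o(\log n)$. To our knowledge, neither an asymptotic formula for $V_n$ nor the two integers, at constant mean degree, have been found.

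The closest analyses concern other nearly circular random shapes. Hilhorst [8] obtained the asymptotic probability of a many-sided Voronoi cell, with a constant given by a product over Fourier modes. Den Hollander, Jansen, Kotecký and Pulvirenti [9] studied the Widom–Rowlinson droplet, whose surface term has the same cube-root scale as ours. They bounded that term and gave a conditional formula for its coefficient through the principal eigenvalue of an integral operator. We take from these works the idea of separating local boundary structure from Gaussian long-wavelength modes.

In this paper, we condition on the farthest pair of nodes and obtain an exact formula for $V_n$. We then evaluate it asymptotically, with the stretched exponential, the power of $n$ and the constant all identified. This is possible because the eigenvalue problem of the boundary reduces to that of a quartic oscillator. The result gives the probability of completeness and the law of the clique number.

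## II. Random Geometric Graph

### A. Model

Let $\mathcal K\subset\mathbb R^2$ be compact and convex with area $|\mathcal K|>0$. The graph $G_n$ has $n$ independent uniform nodes in $\mathcal K$, and two nodes are adjacent when their distance is at most $r_0$. We write $\mathbb B(y,r)$ for the closed disk with center $y$ and radius $r$, and put
$$\mathcal K_r=\{y:\mathbb B(y,r/2)\subset\mathcal K\},\qquad q=\frac{\pi r_0^2}{4|\mathcal K|}.$$
The diameter of the largest disk in $\mathcal K$ is $D_{\rm in}$. The letters $c,C$ denote positive constants that may change from line to line.

### B. Probability of Completeness

Let $V_n$ be the Lebesgue measure of the set of $(z_2,\dots,z_n)$ for which $C_n=\{0,z_2,\dots,z_n\}$ has diameter at most one. Taking all points in $\mathbb B(0,1/2)$ shows that $V_n\ge(\pi/4)^{n-1}$. If $C_n$ is chosen uniformly from this set, then
$$P(G_n\text{ is complete})=\frac{r_0^{2n-2}V_n}{|\mathcal K|^n}\,\mathbb E\,\big|\{y:y+r_0C_n\subset\mathcal K\}\big|.\tag{1}$$
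Let $N_\eta(C_n)$ be the set of locations within distance one of at least $(1-\eta)n$ points of $C_n$.

**Lemma 1.** *Let $\varepsilon>0$ and $\eta=\eta_n\to0$. With probability tending to one, there is a point $y$ such that*
$$\mathbb B(y,\tfrac12-\varepsilon)\subset\operatorname{conv}C_n\subset N_0(C_n)\subset N_\eta(C_n)\subset\mathbb B(y,\tfrac12+\varepsilon).$$

*Proof.* The points $z_2,\dots,z_n$ are independent and uniform in $\mathbb B(0,1)$, conditioned on an event of probability at least $4^{1-n}$. The event is that their empirical measure lies in the closed set of measures whose support has diameter at most one. By the isodiametric inequality, relative entropy on this set is at least $\log4$, with equality only for uniform distributions on disks of diameter one.

By Sanov's theorem [10] and compactness, the empirical measure is therefore close to the uniform distribution on some $\mathbb B(y,1/2)$, with high probability. Every point of that disk then has a fraction $c(\varepsilon)$ of $C_n$ within distance $\varepsilon/2$. This gives the first and last inclusions. The other two always hold. ∎

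## III. An Exact Formula for Arbitrary $n$

We condition on the farthest pair and split the other points by the line through it, as in the clique algorithm of [11]. Let $p_\pm=(\pm\frac12,0)$. Let $W_m$ be the measure of the $m$-tuples that, together with $p_\pm$, have diameter one. Summing over the farthest pair and integrating over its difference vector gives
$$V_n=\binom n2\int_0^12\pi t\cdot t^{2(n-2)}\,dt\;W_{n-2}=\frac{\pi n}{2}W_{n-2}.\tag{2}$$

We need some notation. Put $u(\theta)=(\cos\theta,\sin\theta)$. A *chain* $\omega$ with $k+1$ arcs, $k\ge0$, is a sequence
$$0<\alpha_0<\beta_0<\dots<\alpha_k<\beta_k<\pi.$$
With $E=\bigcup_i[\alpha_i,\beta_i]$, it defines a curve of unit-radius arcs,
$$z(\theta)=p_++\int_0^\theta\mathbf 1_E(t)\,u'(t)\,dt,\qquad0\le\theta\le\pi.$$
The chain is *closed* if $z(\pi)=p_-$. In that case the rule $z(\theta+\pi)=z(\theta)-u(\theta)$ extends $z$ to a closed convex curve with outer normal $u(\theta)$. This curve bounds a Reuleaux polygon $R_\omega$, which has constant width one and hence diameter one.

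The closed chains with $k+1$ arcs form a set $\mathcal C_k$, parametrized by the upper vertices $z_i=z(\alpha_i)$, $1\le i\le k$. The set $\mathcal C_0$ consists of one Reuleaux triangle and has mass one.

**Proposition 1.** *For every $m\ge0$,*
$$W_m=\sum_{k=0}^m\frac{m!}{(m-k)!}\int_{\mathcal C_k}|R_\omega|^{m-k}\,dz_1\cdots dz_k.\tag{3}$$

*Proof.* Take a configuration counted by $W_m$, in general position. Let $\mathcal S$ consist of $p_\pm$ and the points above the horizontal axis. The intersection $H$ of all unit disks containing $\mathcal S$ is bounded by minor unit arcs joining points of $\mathcal S$, and it contains every minor unit arc joining two of its points [12]. Since $H\subset\mathbb B(p_+,1)\cap\mathbb B(p_-,1)$, its upper boundary is a closed chain $\omega$. The upper vertices of $\omega$ belong to $\mathcal S$, and $\mathcal S\subset R_\omega$.

These two properties determine $\omega$. Indeed, an arc of any such chain joins two points of $\mathcal S$, so it lies in $H$. Its center lies in $R_\omega$, so its unit disk contains $\mathcal S$. The arc is therefore part of $\partial H$.

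The lower boundary of $R_\omega$ consists of unit arcs centered at $p_+,z_1,\dots,z_k,p_-$. A point below the axis that is within distance one of these centers thus lies in $R_\omega$. Hence the whole configuration lies in $R_\omega$. Conversely, placing the other $m-k$ points anywhere in $R_\omega$ gives a configuration of diameter one with chain $\omega$. Choosing the labels of the vertices yields (3). ∎

## IV. Sharp Asymptotics

For $t\ge0$, consider the operator
$$H_t=-\frac{d^2}{dx^2}+(x^2+t)^2+6x\quad\text{on }L^2(\mathbb R).$$
Its lowest eigenvalue is continuous and strictly increasing in $t$, and tends to infinity. It is negative at $t=0$, because the Rayleigh quotient of $e^{-(x+1)^2}$ is $-37/16$. Let $\tau>0$ be the unique value at which it vanishes.

**Theorem 1.** *As $n\to\infty$,*
$$V_n\sim\frac n\pi\Big(\frac\pi4\Big)^{n-1}e^{\tau(\pi^2n)^{1/3}}.\tag{4}$$

*Proof.* The proof is given in the appendix. ∎

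**Corollary 1.** *Let $r_0>0$ be fixed or depend on $n$, with $\limsup r_0<D_{\rm in}$. Then*
$$P(G_n\text{ is complete})\sim\frac{|\mathcal K_{r_0}|}{|\mathcal K|}\,\frac n\pi\,q^{n-1}e^{\tau(\pi^2n)^{1/3}}.$$

*Proof.* By Lemma 1 and the convexity of $\mathcal K$, the area in (1) lies between $|\mathcal K_{(1+2\varepsilon)r_0}|$ and $|\mathcal K_{(1-2\varepsilon)r_0}|$ with high probability. It never exceeds $|\mathcal K|$. The function $r\mapsto|\mathcal K_r|$ is continuous and positive on $[0,D_{\rm in})$, so the claim follows from (4). ∎

For a disk of diameter $D$, we have $q=(r_0/D)^2$ and $|\mathcal K_{r_0}|/|\mathcal K|=(1-r_0/D)^2$. This gives the formula in the abstract for every fixed $0<r_0<D$.

## V. Locating the Clique Number

Let $\operatorname{cl}(G_n)$ be the size of the largest clique. Put $\mu=nq$, so that the mean degree is asymptotic to $4\mu$ when $r_0\to0$, and define
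$$\Lambda_k=\frac{n\,e^{-\mu}\mu^{k-1}}{\pi\,(k-1)!}\,e^{\tau(\pi^2k)^{1/3}}.$$

**Theorem 2.** *If $\mu$ stays in a compact subset of $(0,\infty)$, then*
$$\sup_{k\ge1}\big|P(\operatorname{cl}(G_n)<k)-e^{-\Lambda_k}\big|\to0.$$

*Proof.* We have $\Lambda_{k+1}/\Lambda_k=(\mu/k)e^{O(k^{-2/3})}$, and $\Lambda_k\asymp n$ for bounded $k$. The indices with $(\log n)^{-2}\le\Lambda_k\le(\log n)^2$ satisfy $k\sim\log n/\log\log n$. They include one for which $\Lambda_k\to\infty$ and one for which $\Lambda_k\to0$. By monotonicity, it suffices to treat these indices.

With high probability, the nodes can be sandwiched between Poisson processes with means $n\pm n^{2/3}$. This changes $\Lambda_k$ by a factor $1+o(1)$, so we assume the nodes are Poisson and compute expectations by the Mecke formula [13].

Let $\eta=(\log k)^{-1/2}$. Call a $k$-clique *strongly maximal* if no other node is adjacent to $(1-\eta)k$ or more of its nodes. By (4), the expected number of $k$-cliques is $(1+o(1))e^\mu\Lambda_k$. By Lemma 1, a clique away from $\partial\mathcal K$ is maximal with probability $e^{-\mu}+o(1)$, and it is strongly maximal with probability $e^{-\mu}+o(1)$.

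Tile the plane with squares of side $r_0\log n$, of which $M\asymp n/\log^2n$ lie in $\mathcal K$. Let $Y_i$ count the strongly maximal $k$-cliques whose $r_0$-neighborhood lies in the $i$th of these squares. The $Y_i$ are i.i.d., and
$$M\,\mathbb EY_1=(1+o(1))\Lambda_k.$$
The expected number of maximal $k$-cliques not counted by any $Y_i$ is $o(\Lambda_k)$. So is the expected number of $(k+1)$-cliques.

Two distinct strongly maximal $k$-cliques share fewer than $(1-\eta)k$ nodes. Counting disjoint and overlapping pairs separately gives
$$M\,\mathbb E\,Y_1(Y_1-1)\le\frac{C\Lambda_k^2}{M}+C\Lambda_k2^k\sum_{j>\eta k}\frac{(4\mu)^j}{j!}=o(\Lambda_k).$$
Here $2^k$ bounds the choice of shared nodes, and the $j$ new nodes must lie within $r_0$ of a shared one. Consequently $P(Y_1\ge1)=(1+o(1))\Lambda_k/M$, and
$$e^{-(1+o(1))\Lambda_k}-o(\Lambda_k)\le P(\operatorname{cl}(G_n)<k)\le e^{-(1+o(1))\Lambda_k}.$$
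The upper bound settles subsequences with $\Lambda_k\to\infty$. The two bounds together settle those with $\Lambda_k$ bounded. ∎

Let $\operatorname{sc}(G_n)$ be the scan statistic, the largest number of nodes in a disk of diameter $r_0$.

**Corollary 2.** *Under the assumption of Theorem 2, let $k_n$ be the largest $k$ with $\Lambda_k\ge(\log n)^{-1/2}$, and fix $0<\varepsilon<\tau$. With probability tending to one, $\operatorname{cl}(G_n)\in\{k_n-1,k_n\}$ and*
$$\operatorname{cl}(G_n)-\operatorname{sc}(G_n)\ge(\tau-\varepsilon)\frac{(\pi^2k_n)^{1/3}}{\log k_n}.$$

*Proof.* The first claim holds because $\Lambda_{k_n-1}\to\infty$ and $\Lambda_{k_n+1}\to0$.

If $k$ points fit in a disk of diameter one, the centers of covering disks of diameter $1+1/k$ fill an area of at least $\pi/(4k^2)$. By Fubini's theorem, such configurations, with one point fixed, have measure at most $e^2k^2(\pi/4)^{k-1}$. Hence
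$$P(\operatorname{sc}(G_n)\ge k)\le Ck\Lambda_ke^{-\tau(\pi^2k)^{1/3}}.$$
Take $k=k_n-j$, where $j$ is the claimed lower bound rounded up. Since $\Lambda_k\le(Ck_n)^{j+1}$, this probability tends to zero. ∎

## VI. Numerical Values

Appendix B shows that the ground state $f$ of $H_\tau$ makes $(x^2+\tau-d/dx)^2f$ even. Together with (11), this gives $f'(0)/f(0)=\tau-2/\tau^2$. Integrating the Riccati equation for $f'/f$ numerically on the positive half-line and imposing this condition yields $\tau\approx0.895$, so that $\tau\pi^{2/3}\approx1.92$. No proof uses these values.

The exact volumes $V_2=\pi$ and $V_3=\pi^2-3\sqrt3\,\pi/4$ are about $0.56$ and $0.62$ times the right-hand side of (4). We do not prove a rate of convergence.

## VII. Conclusion

We expressed the volume of planar configurations of diameter at most one through Reuleaux polygons and found its exact asymptotics. This gave the probability of completeness in convex domains for ranges below $D_{\rm in}$, and the law of the clique number at constant mean degree. The method depends on the boundary being one-dimensional, and we have no corresponding formula in higher dimensions.

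## Appendix: Proof of Theorem 1

We first show that, as $\lambda\to\infty$,
$$e^{-\pi\lambda/4}\sum_{m\ge0}W_m\frac{\lambda^m}{m!}\sim\frac{e^{\tau L}}{2\pi},\qquad L=\pi(\lambda/4)^{1/3}.\tag{5}$$
Part A rewrites the left-hand side as an integral over zigzag paths. Parts B and C evaluate it without the condition that the chain be closed, and Part D restores that condition. Part E passes from (5) to fixed $n$.

### A. From Polygons to Zigzag Paths

Put $\delta=\pi/L$, so that $\lambda\delta^3=4$. For any chain, closed or not, set
$$a_i=\alpha_i/\delta,\qquad b_i=\beta_i/\delta,\qquad\ell_i=b_i-a_i,\qquad\mathbf e_i=u(\beta_i)-u(\alpha_i).$$
Its *gap* is $\gamma=z(\pi)-p_-=u(0)+\sum_i\mathbf e_i$. The map $(\alpha_i,\beta_i)\mapsto\mathbf e_i$ is injective with Jacobian $\sin(\beta_i-\alpha_i)$. Hence the measure $\nu=\prod_{i=0}^k\lambda\,d\mathbf e_i$, summed over $k$, equals $J\nu^\flat$, where
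$$\nu^\flat=\prod_{i=0}^k4\ell_i\,da_i\,db_i,\qquad J=\prod_{i=0}^k\frac{\sin\delta\ell_i}{\delta\ell_i}\le1.$$
We have $\nu=\int\nu_\gamma\,d\gamma$, where $\nu_\gamma=\lambda^{k+1}d\mathbf e_0\cdots d\mathbf e_{k-1}$ on chains with gap $\gamma$.

Under either $\nu^\flat$ or $\nu_0$, the marginal measure of the first $k$ arcs of a chain with $k+1$ arcs is dominated by
$$L^3\prod_{i<k}4\ell_i\,da_i\,db_i,\quad\text{which has total mass }\ L^3\,\frac{4^kL^{3k}}{(3k)!}.\tag{6}$$
To compute this mass, write $\ell_i$ as the integral over a third point in $(a_i,b_i)$. The sum of the masses over $k$ is at most $L^3e^{2L}$.

Let $x:[0,L]\to\mathbb R$ be the continuous path with slope $+1$ on the intervals $(a_i,b_i)$, slope $-1$ elsewhere, and $x(0)+x(L)=0$. For bounded $g$ on $[0,1]$, put
$$\mathcal E=\int_0^Lx(s)^2\,ds,\qquad X(g)=L^{-1/2}\int_0^Lx(s)g(s/L)\,ds.$$
For odd $j\ge1$, let $X_j\in\mathbb R^2$ have components $X(\sqrt2\cos\pi jt)$ and $X(\sqrt2\sin\pi jt)$. These functions of $t$ form an orthonormal basis of $L^2[0,1]$, so $\mathcal E=\sum_j|X_j|^2$.

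The function $y(\theta)=\frac\delta2x(\theta/\delta)$ satisfies $y'=\mathbf 1_E-\frac12$ and $y(\pi)=-y(0)$. Integration by parts gives
$$\gamma=\int_0^\pi y'u'\,d\theta=\int_0^\pi yu\,d\theta=\kappa X_1,\qquad\kappa^2=\frac{\pi}{2\lambda}.\tag{7}$$

For a closed chain, write the support function of $R_\omega$ as $\frac12+h$. Then $h(\theta+\pi)=-h(\theta)$, $h''+h=y'$ on $(0,\pi)$, and
$$|R_\omega|=\frac\pi4-\int_0^\pi(h'^2-h^2)\,d\theta.$$
The $j$th Fourier mode of $y$ has $(j^2-1)/j$ times the amplitude of that of $h$. Since $X_1=0$, it follows that
$$\lambda\Big(\frac\pi4-|R_\omega|\Big)=\mathcal E+Q,\qquad Q=\sum_{j\ge3\text{ odd}}\frac{|X_j|^2}{j^2-1}.$$
By (3), the left-hand side of (5) therefore equals
$$\lambda^{-1}\int e^{-\mathcal E-Q}\,d\nu_0.\tag{8}$$
We will often use that a linear piece of $x$ of length $\ell$ contributes at least $\ell^3/12$ to $\mathcal E$.

### B. The Eigenvalue Problem

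On $L^2(\mathbb R;\mathbb R^3)$, let $S_t$ be the semigroup generated by
$$\mathcal LF=\big(-F_0'-x^2F_0+4F_1,\ \ F_1'-x^2F_1+F_2,\ \ F_2'-x^2F_2+F_0\big).$$
Its Dyson–Phillips expansion in the three coupling terms is a sum over paths that cycle through the states $0\to1\to2\to0$. These states have slopes $-1,+1,+1$, and each path has weight $e^{-\int x^2}$. Integrating over the time of the jump $1\to2$ gives each ascent the factor $4\ell_i$. Thus the $(0,0)$ entry of $S_t$ sums over paths with exactly the weights of $e^{-\mathcal E}\nu^\flat$, paths without ascents included.

Put $\Omega=x^2+\tau$, $A=\Omega-d/dx$ and $B=\Omega+d/dx$. On Schwartz functions, $A$ and $B$ are adjoint and have the positive inverses
$$A^{-1}F(x)=\int_0^\infty e^{-\int_0^t\Omega(x+s)ds}F(x+t)\,dt,\qquad B^{-1}F(x)=\int_0^\infty e^{-\int_0^t\Omega(x-s)ds}F(x-t)\,dt.\tag{9}$$
The reflection $\check F(x)=F(-x)$ exchanges $A$ and $B$. We also have
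$$BA=AB+4x,\qquad Ax=xA-1,\qquad Bx=xB+1,\qquad H_\tau=BA+4x.\tag{10}$$

Let $f$ be the positive ground state of $H_\tau$. It is a Schwartz function and spans the kernel. Starting from $BAf=-4xf$, repeated use of (10) gives
$$BA^2f=4f,\qquad BA^3f=4Af+4xA^2f,\qquad B^2A^3f=4A^2f,\qquad ABA^3f=4xA^3f.\tag{11}$$
Identities of this kind are familiar from $N$-fold supersymmetry [14]. Define
$$\phi=(\phi_0,\phi_1,\phi_2)=(A^2f,\ f,\ Af),\qquad\phi^*=(\check\phi_0,\ 4\check\phi_2,\ 4\check\phi_1).$$
The first identity in (11) shows that $\mathcal L\phi=\tau\phi$, and reflection gives $\mathcal L^*\phi^*=\tau\phi^*$. All components are positive, because $\phi_0=4B^{-1}f$ and $\phi_2=A^{-1}\phi_0$.

**Lemma 2.** *We have $\langle\phi^*,x\phi\rangle=0$ and $\langle\phi^*,\phi\rangle=2\int\phi_0^2$. Let $\Pi F=\phi\,\langle\phi^*,F\rangle/\langle\phi^*,\phi\rangle$. Then*
$$\|e^{-\tau t}S_t-\Pi\|\le Ce^{-ct}.\tag{12}$$

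*Proof.* The function $\sum_i\phi_i^*\phi_i$ is even, which proves the first claim.

By the last identity in (11), the reflection of $A^3f$ is in the kernel of $H_\tau$. So $A\phi_0=A^3f$ is a multiple of $\check f$, and the multiple is positive by (9). Since $\|A^3f\|^2=\langle f,B^3A^3f\rangle=16\|f\|^2$, we get $A\phi_0=4\check f$. Thus $B\check\phi_0=4f=B\phi_0$, and $\phi_0$ is even. Next,
$$8\int\check f\,Af=2\int\phi_0\,BAf=-8\int x\phi_0f=-2\int x\phi_0(\Omega\phi_0+\phi_0')=\int\phi_0^2.$$
The second claim follows, because $\langle\phi^*,\phi\rangle=\int\check\phi_0\phi_0+8\int\check f\,Af$.

For (12) we use the Perron–Frobenius theorem [15, Ch. VI, Sec. 3]. It states that a positive, irreducible, quasi-compact strongly continuous semigroup on a Banach lattice, with spectral bound zero, converges exponentially in norm to a strictly positive projection of rank one.

The semigroup $S_t$ is positive. It is irreducible because any two states at positions less than $t$ apart are connected with positive density. The paths that never change slope contribute an operator of norm at most $(1+t)e^{-t^3/12}$. For every other Dyson–Phillips term, the endpoint is a nonconstant affine function of a switching time. Such a term has a bounded kernel, supported on displacements at most $t$ and decaying like a Gaussian, and so it is Hilbert–Schmidt.

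Hence every exponential rescaling of $S_t$ is quasi-compact. The spectral bound is finite because $\tau$ is an eigenvalue, so the theorem applies. The positive eigenvectors $\phi$ and $\phi^*$ identify the bound as $\tau$ and the projection as $\Pi$. ∎

### C. Chains with a Free Gap

Let $\Xi_L=\int e^{-\mathcal E}d\nu^\flat$, and let $\mathbb P_L=\Xi_L^{-1}e^{-\mathcal E}\nu^\flat$, with expectation $\mathbb E_L$.

**Lemma 3.** *As $L\to\infty$, we have $\Xi_L\sim e^{\tau L}$. For every $M$ and all large $L$, $\mathbb E_Le^{X(g)}\le C_M$ uniformly over piecewise continuous $g$ with $\|g\|_\infty\le M$. Under $\mathbb P_L$, the vectors $X_j$ converge in finite-dimensional distributions to independent $N(0,\frac12I_2)$ vectors.*

*Proof.* Let $U(s,t)$ be the path sum for $e^{-\tau(t-s)}S_{t-s}$ with the additional weight $\exp\big(L^{-1/2}\int_s^tx(v)g(v/L)\,dv\big)$. These operators compose over adjacent time intervals.

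*Uniform bound.* On an interval of length at most one, $|\int xg|\le M(\int x^2)^{1/2}$. The weight $e^{-\int x^2}$ therefore absorbs the remainder when the additional weight is expanded. This gives $U(s,s+1)=e^{-\tau}S_1+\Delta$ with $\|\Delta\|\le CL^{-1/2}$. The first-order term of $\Pi\Delta\Pi$ is a multiple of $\langle\phi^*,x\phi\rangle=0$, so $\|\Pi\Delta\Pi\|\le C/L$.

By (12), there is an equivalent norm $|\cdot|$ on $\ker\Pi$ in which $e^{-\tau}S_1$ contracts by a factor $\vartheta<1$. If one step maps $a\phi+F$ to $\tilde a\phi+\tilde F$, with $F,\tilde F\in\ker\Pi$, then
$$|\tilde a|\le(1+C/L)|a|+CL^{-1/2}|F|,\qquad|\tilde F|\le CL^{-1/2}|a|+(\vartheta+CL^{-1/2})|F|.$$
For a large constant $\Gamma$, the quantity $|a|+\Gamma L^{-1/2}|F|$ grows by a factor at most $1+C'/L$ per step. Thus $a$ stays bounded for $L$ steps, and by the second inequality so does $F$. We conclude that
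$$\|U(s,t)\|\le C_M,\qquad0\le s\le t\le L.\tag{13}$$

*Limit for step functions.* Suppose that $L^{-1/2}g(v/L)$ equals a constant $2\sigma$ on $(s,t)$. Since $-x^2+2\sigma x=\sigma^2-(x-\sigma)^2$, the operator $U(s,t)$ is $e^{(\sigma^2-\tau)(t-s)}S_{t-s}$ conjugated by a translation through $\sigma$. Translations converge strongly to the identity as $\sigma\to0$. Hence, for a fixed step function $g$ and fixed $b,b'$, (12) gives
$$U(b,L-b')\to e^{\frac14\int_0^1g^2}\,\Pi\quad\text{strongly}.\tag{14}$$

*The two ends.* For $|y-\xi|<b$, consider the path on $[0,b]$ that starts at $\xi$, descends, and then ascends for a time $\ell=(y-\xi+b)/2$ to end at $y$. Let $F_{\xi,b}(y)=2\ell\,e^{-\int_0^bx^2}$, and let $F_{\xi,b}(y)=0$ for other $y$. By (9),
$$\int_0^\infty e^{-\tau b}\langle F_{\xi,b},\phi_0\rangle\,db=4B^{-1}A^{-2}\phi_0(\xi)=\phi_0(\xi).\tag{15}$$

Chains with one arc have $\mathcal E\ge L^3/108$ and contribute $o(1)$ to $\Xi_L\mathbb E_Le^{X(g)}$. For the other chains, put $b=b_0$, $b'=L-a_k$, $\xi=x(0)$ and $y=x(b)$. We have $\xi=L/2-\sum_i\ell_i$ and $y=\xi+b-2a_0$, so $da_0\,db_k=\frac12\,dy\,d\xi$. It follows that
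$$e^{-\tau L}\Xi_L\mathbb E_Le^{X(g)}=2\int_{\mathbb R}d\xi\iint_{b+b'<L}e^{-\tau(b+b')}\big\langle F^{(1)},U(b,L-b')_{00}F^{(2)}\big\rangle\,db\,db'+o(1).$$
Here $F^{(1)}$ and $F^{(2)}$ are $F_{\xi,b}$ and $\check F_{\xi,b'}$, each multiplied by the additional weight on its own time interval. They converge in $L^2$ to the unweighted functions.

The additional weight is at most $C_Me^{\frac12\int x^2}$, and a two-piece path satisfies $\int_0^bx^2\ge cb(b^2+\xi^2)$. Hence
$$\|F^{(1)}\|\le C_Mb^{3/2}e^{-cb(b^2+\xi^2)},$$
and likewise for $F^{(2)}$. The integral of this bound over $b$ is $O((1+|\xi|)^{-5})$.

By (13), the displayed triple integral is therefore bounded uniformly in $g$. For a step function $g$, dominated convergence, (14), (15) and Lemma 2 give the limit
$$\frac{2\int\phi_0^2}{\langle\phi^*,\phi\rangle}\,e^{\frac14\int g^2}=e^{\frac14\int g^2}.$$
Taking $g=0$ gives $\Xi_L\sim e^{\tau L}$, and the uniform bound on $\mathbb E_Le^{X(g)}$ follows.

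We also obtain that $X(g)$ converges in law to $N(0,\frac12\int g^2)$ for step functions. The uniform bound implies $\mathbb E_LX(g)^2\le C\|g\|_\infty^2$, so the convergence extends to continuous $g$. The Cramér–Wold device finishes the proof. ∎

### D. Closing the Chain

By (7), closing the chain means conditioning on $X_1=0$, which requires a local limit theorem. We obtain one by sliding alternate arcs.

Call arc $i$ *movable* if $i$ is odd and $i\le k-1$. Its slack is $t_i=a_{i+1}-b_{i-1}-\ell_i$. A movable arc is *$\varepsilon$-regular* if
$$\ell_i,t_i\in[\varepsilon,1/\varepsilon]\quad\text{and}\quad|x(b_{i-1})|\le1/\varepsilon.$$
Call a chain *good* if it has at least $L/50$ arcs that are $\varepsilon$-regular and every $\ell_i$ is at most $\sqrt L$.

**Lemma 4.** *For some fixed $\varepsilon>0$, the chains that are not good have mass $O(L^3)$ under both $e^{-\mathcal E}\nu^\flat$ and $e^{-\mathcal E}\nu_0$.*

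*Proof.* By (6), the chains with $\mathcal E>2L$ or $k>2L$ have mass $O(L^3)$.

Consider next the chains with $k\le2L$ in which at least $L/100$ of the first $2k$ linear pieces are shorter than $\varepsilon$. View (6) as Lebesgue measure on $3k$ lengths with sum at most $L$. There are at most $4^k$ choices of the short pieces, so these chains have mass at most
$$L^3(2L+1)\,16^{2L}e^L\varepsilon^{L/100}.$$
This is $O(1)$ when $\varepsilon$ is small.

For every remaining chain, $2L\ge\mathcal E\ge L^3/(12(2k+3)^2)$. Thus there are at least $L/25$ movable arcs for large $L$, and every $\ell_i\le(24L)^{1/3}\le\sqrt L$. The intervals $(b_{i-1},a_{i+1})$ of the movable arcs are disjoint. The irregular ones fall into three classes:

- Fewer than $L/100$ have $\min(\ell_i,t_i)<\varepsilon$.
- At most $\varepsilon L$ have $\max(\ell_i,t_i)>1/\varepsilon$.
- At most $8\varepsilon L$ others have $|x(b_{i-1})|>1/\varepsilon$, since each contributes at least $1/(4\varepsilon)$ to $\mathcal E$.

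For small $\varepsilon$, at least $L/50$ regular arcs remain. ∎

Let $\mathcal F$ be the $\sigma$-field generated by $k$, all the lengths $\ell_i$, and the positions of the arcs that are not movable. Sliding a movable arc changes $x$ only on $(b_{i-1},a_{i+1})$. Hence $J$, the slacks and the values $x(b_{i-1})$ are $\mathcal F$-measurable.

Choose a continuous $\mathcal F$-measurable cutoff $\chi\in[0,1]$ that equals one on good chains. We require it to vanish unless at least $L/50$ arcs are $\varepsilon/2$-regular and every $\ell_i\le2\sqrt L$. Where $\chi>0$,
$$J\ge1-\frac{\delta^2}{6}\sum_i\ell_i^2=1-O(L^{-1/2}).$$
By Lemmas 3 and 4, and since $\tau>0$, we have $\chi J\to1$ in $\mathbb P_L$-probability.

**Lemma 5.** *For continuous real $g,h$ bounded by $M$, all large $L$ and all $\zeta\in\mathbb R^2$,*
$$\big|\mathbb E_L\big[\chi J\,e^{X(g)+iX(h)+i\zeta\cdot X_1}\big]\big|\le C_M(1+|\zeta|)^{-4}.$$

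*Proof.* By Lemma 3, we may assume that $|\zeta|$ exceeds a large constant. Tilt $\mathbb P_L$ by $e^{X(g)}$, and condition on $\mathcal F$ with $\chi>0$. The offsets $v_i=a_i-b_{i-1}\in(0,t_i)$ of the movable arcs are then independent. For an $\varepsilon/2$-regular arc, the density of $v_i$ is Lipschitz and bounded above and below, with constants depending only on $\varepsilon$ and $M$.

The phase is $X(\tilde h)$, where $\tilde h(t)=h(t)+\sqrt2\,\zeta\cdot u(\pi t)$. Up to an $\mathcal F$-measurable term, it is a sum of functions $\Psi_i(v_i)$ with
$$\Psi_i'=-2L^{-1/2}\int_{a_i}^{a_i+\ell_i}\tilde h(s/L)\,ds.$$
The intervals $(b_{i-1},a_{i+1})$ of the regular arcs are disjoint and have length at least $\varepsilon$. So, for a small constant $c$, at least $L/100$ of them avoid the set where $|\zeta\cdot u(\pi s/L)|<c|\zeta|$. For these arcs, with $\rho=|\zeta|/\sqrt L$,
$$c\rho\le|\Psi_i'|\le C\rho,\qquad|\Psi_i''|\le C\rho.$$

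Integration by parts gives $|\mathbb Ee^{i\Psi_i}|\le C/\rho$. With $v'$ an independent copy of $v=v_i$, we also have
$$1-|\mathbb Ee^{i\Psi_i}|^2=\mathbb E\big[1-\cos(\Psi_i(v)-\Psi_i(v'))\big],$$
which is at least $c\rho^2$ when $\rho$ is bounded. Together, these bounds give $|\mathbb Ee^{i\Psi_i}|\le(1+c\rho^2)^{-1/2}$ for all $\rho$.

The product over these arcs is at most $(1+c|\zeta|^2/L)^{-L/200}\le C(1+|\zeta|)^{-4}$. Undoing the tilt costs the factor $\mathbb E_Le^{X(g)}\le C_M$. ∎

For fixed large $L$, the density
$$\gamma\mapsto\int\chi\,e^{-\mathcal E+X(g)+iX(h)}\,d\nu_\gamma$$
is continuous at $\gamma=0$. Indeed, the integrand is bounded and continuous on the open set of chains, and it vanishes for $k=0$. On the boundary of that set, a closed chain has two coinciding vertices, or three consecutive vertices on a unit circle, or $z_1$ or $z_k$ at distance one from $p_\mp$. For $k\ge1$ these cases form a null set of $(z_1,\dots,z_k)$, so dominated convergence applies.

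Define the measure $\mathbb M_L=\kappa^2\,\Xi_L^{-1}\chi\,e^{-\mathcal E}\nu_0$. By (7), Lemma 5 and Fourier inversion,
$$\int e^{X(g)+iX(h)}\,d\mathbb M_L=\frac1{4\pi^2}\int_{\mathbb R^2}\mathbb E_L\big[\chi J\,e^{X(g)+iX(h)+i\zeta\cdot X_1}\big]\,d\zeta.\tag{16}$$

First take $g=0$, and let $h$ be a finite combination of basis functions with $j\ge3$. By Lemmas 3 and 5, the right-hand side tends to
$$\frac1{4\pi^2}\int e^{-|\zeta|^2/4}\,d\zeta\;e^{-\frac14\int h^2}=\frac1\pi\,e^{-\frac14\int h^2}.$$
So the mass of $\pi\mathbb M_L$ tends to one, and under this measure the $X_j$ with $j\ge3$ converge to independent $N(0,\frac12I_2)$ vectors.

Next take $h=0$, and let $\pm g$ be a basis function. Then (16) and Lemma 5 give $\int|X_j|^2d\mathbb M_L\le C$, uniformly in $j$ and large $L$. The tails of the series $Q$ are therefore uniformly small in $L^1(\mathbb M_L)$. By Wallis' product,
$$\int e^{-Q}\,d\mathbb M_L\to\frac1\pi\prod_{j\ge3\text{ odd}}\Big(1-\frac1{j^2}\Big)=\frac14.$$
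By Lemmas 3 and 4, the quantity (8) equals
$$\frac{\Xi_L}{\lambda\kappa^2}\Big(\frac14+o(1)\Big)+O(1)\sim\frac{e^{\tau L}}{2\pi}.$$
This proves (5).

### E. A Fixed Number of Nodes

Put $w_m=(4/\pi)^mW_m$ and $\Upsilon(t)=(2\pi)^{-1}e^{\tau(\pi^2t)^{1/3}}$. With $t=\pi\lambda/4$, (5) reads
$$e^{-t}\sum_mw_m\frac{t^m}{m!}\sim\Upsilon(t).\tag{17}$$

To extract $w_m$, we need a one-sided regularity estimate. Normalize the right-hand side of (3) to a probability measure on closed chains, with expectation $\mathbb E$. Comparing (3) for $m$ and $m+1$ gives $W_{m+1}/W_m\ge\mathbb E|R_\omega|$.

Each $R_\omega$ contains the segment $[p_-,p_+]$ and has vertical width one, so $|R_\omega|\ge\frac12$. Also $w_m\ge1/(2m+4)$, by (2) and $V_n\ge(\pi/4)^{n-1}$. Applying (6) with $\lambda=2m$, we get
$$\mathbb E|R_\omega|^{-m}\le W_m^{-1}\sum_k(2m)^k\int_{\mathcal C_k}dz_1\cdots dz_k\le(4/\pi)^me^{Cm^{1/3}}.$$
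Jensen's inequality now yields
$$w_{m+1}\ge w_m\,e^{-Cm^{-2/3}}.\tag{18}$$

Let $\mathfrak m_t$ be the measure with mass $e^{-t}t^jw_j/(j!\,\Upsilon(t))$ at $(j-t)/\sqrt t$, for each $j\ge0$. Apply (17) at $te^{s/\sqrt t}$ and note that $\Upsilon(te^{s/\sqrt t})/\Upsilon(t)\to1$. This shows that the Laplace transform of $\mathfrak m_t$ tends to $e^{s^2/2}$ for every real $s$. Hence $\mathfrak m_t$ converges weakly to the standard normal law, as does the standardized Poisson law.

Now take $t=m$. By (18), $w_j\ge(1-o(1))w_m$ for $m\le j\le m+\sqrt m$. Comparing the two measures on $[0,1]$ gives $\limsup w_m/\Upsilon(m)\le1$. Similarly, $w_j\le(1+o(1))w_m$ for $m-\sqrt m\le j\le m$, and comparison on $[-1,0]$ gives $\liminf w_m/\Upsilon(m)\ge1$.

Thus $w_m\sim\Upsilon(m)$. By (2), $V_n=2n(\pi/4)^{n-1}w_{n-2}$, and (4) follows. ∎
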